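# Optimal Distributed Inference for the Extreme Value Index under Arbitrary Dependence between Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $k$ machines record heavy-tailed observations with a common extreme value index over the same $m$ i.i.d. periods, and that the dependence between the machines is unknown. Each margin obeys a known second order bound with exponent $\beta$, up to an additive tolerance $\eta$. We study confidence bounds that are valid under every form of dependence.

If $m/\log k\to\infty$ and $\eta\to0$ slowly enough, we obtain an efficiency bound for each dependence structure. One divide-and-conquer estimator, tuned jointly on a vanishing fraction of the periods, attains all these bounds. It does so with the exact constant when the margins lie strictly inside the second order bound and use a negligible part of it in the tail, and within an explicit factor when they use a fixed part. For $k\ge m^3$ and $\log k=m^{o(1)}$, this is possible if $m\eta/\sqrt{\log k}\to\infty$ and impossible if $m\eta/\sqrt{\log k}\to0$. Without any tolerance, a valid interval can have the oracle rate at independent machines if and only if $k=O(m^{\beta/(1+\beta)})$.

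Keywords: Extreme value index, Distributed inference, Tail dependence, Honest confidence bound, Oracle property

## 1 Introduction

Extreme observations are scarce, so banks, insurers and weather services often combine records from many sources. A divide-and-conquer (DC) algorithm does this by computing a statistic on each source, called a machine, and averaging the results. Chen, Li and Zhou (2022a) studied this algorithm for distributions $F\in D(G_\gamma)$ with extreme value index $\gamma>0$, that is, with $1-F$ regularly varying of index $-1/\gamma$. If $M_j^{(1)}\ge\dots\ge M_j^{(m)}$ are the observations on machine $j$, their distributed Hill estimator is
$$\hat\gamma_{DH}=\frac1k\sum_{j=1}^k\frac1d\sum_{i=1}^d\log\frac{M_j^{(i)}}{M_j^{(d+1)}} .$$
They gave conditions for the oracle property: $\hat\gamma_{DH}$ has the same limit as the Hill estimator based on all $n=mk$ observations. Chen, Li and Zhou (2022b) added a bias correction.

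These results take the machines to be independent. Yet banks suffer losses in the same crises, and weather stations record the same storms. When the dependence is unknown, the pooled Hill estimator is no longer the right benchmark. We should ask how well any procedure with access to all the data can do, and whether a DC algorithm does as well.

The available answers are partial. For fixed $k$ and a limiting tail dependence structure, Dematteo and Clémençon (2016), Kinsvater et al. (2016) and Daouia et al. (2024) find the best weighted average of Hill estimators. Their optimality is within that family, and the results of Daouia et al. for growing $k$ concern independent machines. Chen and Zhou (2026) allow growing $k$ and general dependence when testing equality of indices, but do not determine the accuracy attainable by pooling. For a single sample, optimal rates and confidence intervals are studied by Hall and Welsh (1984), Drees (2001) and Sasaki and Wang (2024).

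This paper makes no assumption on the copula, not even that a tail copula exists. We obtain three results.

1. Each joint distribution has an efficiency bound, given by a convex program over DC statistics. One data-driven DC estimator matches it for all dependence structures, even when $k$ is far larger than $m$. The competitors may see all the data and may be tailored to the true distribution, provided that they remain valid on the whole model.
2. This statement allows a small additive tolerance in the margins. Over a wide range of $k$, the tolerance needed is of order $\sqrt{\log k}/m$.
3. Pooling has a ceiling. With second order parameter $\rho=-\beta$, valid upper confidence bounds cannot improve on the rate $m^{-\beta/(1+\beta)}$, however many machines there are.

Several of our tools come from elsewhere. The duality between linear estimators and least favourable alternatives follows Donoho (1994). Armstrong and Kolesár (2018, 2021) developed it for confidence bounds, in the second paper for a fixed number of approximate moment conditions with a consistently estimated covariance matrix. Here the number of conditions exceeds the sample size, and we replace covariance estimation by the entropic learning method of Kivinen and Warmuth (1997). The ceiling uses the rare event argument of Bahadur and Savage (1956). The necessity of the tolerance uses sparse mixtures as in Ingster and Suslina (2003).

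Section 2 contains the efficiency theory. Section 3 gives explicit rates and the ceiling, and Section 4 gives two examples. All proofs of theorems are in Section 5.

## 2 Main Results: Arbitrarily Dependent Machines

We observe $m$ independent copies of a vector $(X_1,\dots,X_k)$ with law $P$ on $(0,\infty)^k$. Machine $j$ stores the $j$th coordinate, and $Y_j=\log X_j$. Limits are taken as $m\to\infty$, and $k$, $\eta$ and $P$ may depend on $m$.

Fix known constants $A,\beta>0$ and $0<\gamma_-<\gamma_+$. Fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$. For $\theta=(\gamma,\mu_1,\dots,\mu_k)$ and $\eta\ge0$, define
$$S_j(y;\theta)=\min\{1,e^{-(y-\mu_j)/\gamma}\},\qquad a(s)=As^{1+\beta}+\eta .$$

**Condition A.** $\eta\to0$ and
$$\nu:=\min\left\{\frac{m\eta}{\sqrt{\log(km)}},\ \frac{m\eta^{(4\beta+2)/(4\beta+3)}}{\log(km)}\right\}\to\infty .$$

Such an $\eta$ exists exactly when $\log k=o(m)$, the growth condition of Chen, Li and Zhou (2022a). If $\log k\le m^{o(1)}$, the second term diverges whenever the first does.

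**Condition B.** $\gamma\in[\gamma_-,\gamma_+]$, each margin of $P$ belongs to $D(G_\gamma)$, and for all $j$ and $y$,
$$|P(Y_j>y)-S_j(y;\theta)|\le a(S_j(y;\theta)).\tag{2.1}$$

Let $\mathcal P_\eta$ be the set of pairs $(P,\theta)$ satisfying Condition B. For $\eta=0$, (2.1) is a second order bound of the type used by Hall and Welsh (1984). A positive $\eta$ relaxes it for very rare events. The margins may differ, and their scales $e^{\mu_j}$ are unrestricted.

A function $\hat U$ of all the data is an *honest upper bound* on $\mathcal P_\eta$ if
$$\liminf_{m\to\infty}\ \inf_{(P,\theta)\in\mathcal P_\eta}P(\gamma\le\hat U)\ge1-\alpha .$$
Honest lower bounds are defined likewise, and an honest interval consists of one of each. We judge an upper bound by the median of $\hat U-\gamma$, at distributions that do not exhaust (2.1).

**Condition C($\kappa$).** Here $0\le\kappa<1$. The sequence $(P,\theta)\in\mathcal P_\eta$ has a fixed index $\gamma\in(\gamma_-,\gamma_+)$. There are constants $\kappa_0<1$ and $s_0>0$ such that, with $s=S_j(y;\theta)$, the left side of (2.1) is always at most $\kappa_0a(s)$, and is at most $\kappa a(s)$ when $s\le s_0$.

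This condition concerns the margins only.

### 2.1 The efficiency bound

A *design* for $\theta$ is a finitely supported family of real numbers $\lambda=(\lambda_{j,s})$, indexed by $1\le j\le k$ and $0<s\le1$, such that
$$\sum_s\lambda_{j,s}\,s=0\ \text{ for every }j,\qquad\sum_{j,s}\lambda_{j,s}\,s\log(1/s)=\gamma .\tag{2.2}$$
Put
$$g_{\lambda,\theta}(Y)=\sum_{j,s}\lambda_{j,s}\big(1\{Y_j>\mu_j+\gamma\log(1/s)\}-s\big),\qquad b(\lambda)=\sum_{j,s}|\lambda_{j,s}|\,a(s).$$
The sample mean of $g_{\lambda,\theta}$ is a sum of one statistic from each machine. By (2.2), it responds to first order to a change in $\gamma$ and not to changes in the scales. The number $b(\lambda)$ bounds its bias. Define
$$\omega=\omega(P,\theta)=\inf_{\lambda}\Big\{z\sqrt{\operatorname{Var}_P(g_{\lambda,\theta})/m}+b(\lambda)\Big\},\tag{2.3}$$
where the infimum is over all designs. Although $\omega$ involves only DC statistics, it limits every procedure.

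**Theorem 2.1.** Suppose Conditions A and C($\kappa$) hold. For every honest upper bound $\hat U$ on $\mathcal P_\eta$ and every $\varepsilon>0$,
$$\liminf_{m\to\infty}P\big(\hat U-\gamma\ge(1-\kappa-\varepsilon)\,\omega\big)>1/2 .$$

### 2.2 A distributed estimator that attains the bound

Put
$$L=\log(1/\eta),\qquad p=\eta^{2/(4\beta+3)},\qquad\zeta=L^{-1}+\nu^{-1/4},\qquad T=\lfloor\zeta m\rfloor .$$
Set aside three blocks, each made of $T$ pairs of periods. There remain $m_1=m-6T\sim m$ periods.

*Step 1 (pilot).* Let $\hat y_j(s)$ be the empirical $(1-s)$-quantile of $Y_j$ in the first block. Let $\tilde\gamma$ be the point of $[\gamma_-,\gamma_+]$ closest to $\hat y_1(p/e)-\hat y_1(p)$, and put $\tilde\mu_j=\hat y_j(p)-\tilde\gamma\log(1/p)$. This defines $\tilde\theta$. Write $g_\lambda=g_{\lambda,\tilde\theta}$. Let $\Lambda$ be the set of designs for $\tilde\theta$ whose levels lie in the grid $\{i/m^2:1\le i\le m^2\}$.

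*Step 2 (candidates).* Repeat the following for each $R\in\{(1+\zeta)^{-i}:i\ge0\}\cap[\eta^2,1]$. For a probability vector $w=(w_{j,s,\pm})$ of length $2km^2$, put
$$\lambda(w)_{j,s}=R\,(w_{j,s,+}-w_{j,s,-})/a(s).$$
Let $W_R=\{w:\lambda(w)\in\Lambda\}$, and skip $R$ if this set is empty. For the $t$th pair $(Y,Y')$ in the second block, define the vector $x_t$ by $w^\top x_t=\{g_{\lambda(w)}(Y)-g_{\lambda(w)}(Y')\}/\sqrt2$. For $t=1,\dots,T$, let
$$w_t=\operatorname*{argmin}_{w\in W_R}\Big\{\sum_{j,s,\pm}w_{j,s,\pm}\log w_{j,s,\pm}+\frac{\zeta\eta^2}{2R^2}\sum_{i<t}(w_i^\top x_i)(w^\top x_i)\Big\}.$$
The candidate is $\lambda_R=\lambda(T^{-1}\sum_tw_t)$.

*Step 3 (selection).* Let $\hat V(\lambda)$ be the average of $\{g_\lambda(Y)-g_\lambda(Y')\}^2/2$ over the pairs in the third block. Let $\hat\lambda$ be a candidate minimizing
$$z\sqrt{\hat V(\lambda)/m_1}+(1+\zeta)\,b(\lambda),$$
and let $\hat\omega$ be the minimum.

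*Step 4 (averaging).* Let $\hat S_j(s)$ be the fraction of the remaining periods in which $Y_j>\tilde\mu_j+\tilde\gamma\log(1/s)$. Machine $j$ transmits one number $\hat\gamma_j$, and these are averaged:
$$\hat\gamma_j=\tilde\gamma+k\sum_s\hat\lambda_{j,s}\{\hat S_j(s)-s\},\qquad\hat\gamma=\frac1k\sum_{j=1}^k\hat\gamma_j .$$

**Theorem 2.2.** Suppose Condition A holds.

(i) The interval $[\hat\gamma-\hat\omega,\hat\gamma+\hat\omega]$ is honest on $\mathcal P_\eta$.

(ii) Along every sequence in $\mathcal P_\eta$, $\hat\omega/\omega\xrightarrow{P}1$.

(iii) Under Condition C($\kappa$), for every $\varepsilon>0$,
$$\liminf_{m\to\infty}P\big(\hat\gamma+\hat\omega-\gamma\le(1+\kappa+\varepsilon)\,\omega\big)>1/2 .$$

Whatever the dependence, the distributed upper bound is thus asymptotically within a factor $(1+\kappa)/(1-\kappa)$ of every honest competitor. Letting $\kappa\to0$ gives an oracle property with the exact constant.

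**Corollary 2.1.** Suppose Condition A holds, and Condition C($\kappa$) holds for every $\kappa\in(0,1)$. Then the median of $\hat\gamma+\hat\omega-\gamma$ is $(1+o(1))\omega$. For every honest upper bound on $\mathcal P_\eta$, the median of $\hat U-\gamma$ is at least $(1-o(1))\omega$.

The corollary covers Pareto margins with any copula. More generally, it covers margins that satisfy the bound with $\kappa_0$ and whose deviations in (2.1) are uniformly $O(s^{1+\beta'})$ for some $\beta'>\beta$.

**Remark 2.1.** Steps 2 and 3 need exceedance indicators from different machines in the same period, for a vanishing fraction of the periods. Only Step 4 is restricted to one result per machine. We do not claim that this amount of communication is minimal.

### 2.3 The tolerance is necessary

**Theorem 2.3.** Suppose $k\ge m^3$ and $\log k=m^{o(1)}$, and fix $\gamma\in(\gamma_-,\gamma_+)$. There is a $c>0$ with the following property. For every honest upper bound on $\mathcal P_0$, there is a sequence $P$ with Pareto margins of index $\gamma$ such that
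$$\liminf_{m\to\infty}P\Big(\hat U-\gamma\ge c\big(\sqrt{\log k}/m\big)^{\beta/(1+\beta)}\Big)>1/2,$$
while $\omega=O\big((\eta+1/m)^{\beta/(1+\beta)}\big)$ for any $\eta\to0$.

A bound that is honest on $\mathcal P_\eta$ is honest on $\mathcal P_0$. Hence, in this range of $k$, no honest procedure has property (iii) of Theorem 2.2 when $m\eta/\sqrt{\log k}\to0$, even up to a constant factor. When $m\eta/\sqrt{\log k}\to\infty$ and $\eta\to0$, Condition A holds and our procedure has it.

## 3 The Gain from Pooling

The next result bounds $\omega$ in terms of an effective number $K$ of machines.

**Theorem 3.1.** Let $\eta\to0$ and $(P,\theta)\in\mathcal P_\eta$. Then $\omega\ge c\,\eta^{\beta/(1+\beta)}$ for a constant $c>0$.

Suppose further that $K\ge1$, that $W$ is a constant, and that there are weights with $\sum_jw_j=1$, $\sum_j|w_j|\le W$ and
$$\operatorname{Var}_P\Big(\sum_jw_j1\{Y_j>\mu_j+\gamma\log(1/s)\}\Big)\le\frac{Ws}{K}\qquad\text{for }\eta<s\le1 .$$
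Then $\omega=O\big((mK)^{-\beta/(1+2\beta)}+\eta^{\beta/(1+\beta)}\big)$.

The assumption holds, with $W=2+A$, whenever some $K$ of the machines are pairwise independent. The estimator of Section 2.2 needs to know neither $K$ nor which machines these are.

A ceiling remains when the tolerance is removed. Put
$$r_m=(mk)^{-\beta/(1+2\beta)}+m^{-\beta/(1+\beta)} .$$

**Theorem 3.2.** Let $k=k(m)$ be arbitrary.

(i) Fix $\gamma\in(\gamma_-,\gamma_+)$. There is a $c>0$ such that, for every honest upper bound on $\mathcal P_0$ and every sequence $P$ with Pareto margins of index $\gamma$,
$$\liminf_{m\to\infty}P\big(\hat U-\gamma\ge c\,m^{-\beta/(1+\beta)}\big)>1/2 .$$
If the machines are independent under $P$, the same holds with $r_m$ in place of $m^{-\beta/(1+\beta)}$.

(ii) There is an honest interval on $\mathcal P_0$, computed in one round of communication, whose length is $O_P(r_m)$ along every sequence in $\mathcal P_0$ with independent machines.

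**Corollary 3.1.** An honest interval on $\mathcal P_0$ whose length is $O_P(n^{-\beta/(1+2\beta)})$ at independent machines exists if and only if $k=O(m^{\beta/(1+\beta)})$.

When independence is known, the distributed Hill estimator keeps this oracle rate for $k$ up to order $m^{2\beta}$. For $\beta=1$, assuming independence therefore lets it make full use of $m^2$ machines. Without that assumption, no interval improves in rate beyond $\sqrt m$ independent machines.

## 4 Examples

Let $Y_j=\gamma\{B_jE_0+(1-B_j)E_j\}$, where the $E_j$ are standard exponential, $B_j$ is Bernoulli with mean $\pi_j$, and all are independent. The margins are Pareto, and $\pi_j$ is the exposure of machine $j$ to a common shock. The exceedance indicators of machines $j\ne l$ at level $s$ have covariance $\pi_j\pi_l\,s(1-s)$.

### 4.1 Equal exposures

Let $\pi_j=1/2$ for all $j$. Then $\omega\ge c\,m^{-\beta/(1+2\beta)}$ for every $k$, as shown after the proof of Theorem 3.1. Under Condition A, no honest bound on $\mathcal P_\eta$ improves on the rate of a single machine.

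### 4.2 Unequal exposures

Let half of the machines have exposure $1/3$ and half have exposure $2/3$. Any two local Hill estimators with a common intermediate $d$ have asymptotic correlation $\pi_j\pi_l\ge1/9$ (Daouia et al., 2024). Averaging them with nonnegative weights reduces the asymptotic variance by a factor of at most nine.

In contrast, the weights $4/k$ and $-2/k$ on the two halves satisfy $\sum_jw_j=1$ and $\sum_jw_j\pi_j=0$. The variance in Theorem 3.1 is then at most $10s/k$, so $K=k$. Without knowing the exposures, our estimator obtains the same rate bound as for independent machines.

## 5 Proofs

### 5.1 Preliminary

The positive constants $c$ and $C$ do not depend on $m$, $k$ or $P$. Uniform statements are proved along arbitrary sequences. Put $\delta=p^\beta$. Then $p\delta^2=\eta^{(4\beta+2)/(4\beta+3)}\ge\eta$, and $\delta^2/\eta^{\beta/(1+\beta)}$ is a positive power of $\eta$.

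Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^{k+1}$, and put
$$D_j(s;\gamma)=\frac s\gamma\{\log(1/s)\,\mathbf e_0+\mathbf e_j\}.$$
This is the gradient of $S_j(y;\theta)$ when $s=S_j(y;\theta)<1$. Condition (2.2) says that $\sum\lambda_{j,s}D_j(s;\gamma)=\mathbf e_0$.

For a random variable $h$ and $v\in\mathbb R^{k+1}$, call $(h,v)$ *feasible* if $\mathbb Eh=0$, $m\mathbb Eh^2\le z^2$, and
$$\big|\mathbb E[h1\{Y_j>y\}]-D_j(s;\gamma)^\top v\big|\le a(s)\quad\text{for all }j,y,\text{ where }s=S_j(y;\theta).\tag{5.1}$$
For such a pair and any design,
$$v_0=\sum\lambda_{j,s}D_j(s;\gamma)^\top v\le\mathbb E[hg_{\lambda,\theta}]+b(\lambda)\le z\sqrt{\operatorname{Var}(g_{\lambda,\theta})/m}+b(\lambda).\tag{5.2}$$
In particular, $v_0\le\omega$.

**Lemma 5.1.** Let $\eta\to0$, let $\gamma$ stay in a compact subset of $(0,\infty)$, and let $\|\theta'-\theta\|_\infty$ and $\|v\|_\infty$ be $O(\delta L)$. Write $s=S_j(y;\theta)$ and $s'=S_j(y;\theta')$. Uniformly in $j$ and $y$, the quantities
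$$a(s')-a(s),\qquad s'-s-D_j(s;\gamma)^\top(\theta'-\theta),\qquad\{D_j(s';\gamma')-D_j(s;\gamma)\}^\top v$$
are $O(\eta^c)\,a(s)$.

*Proof.* Along the segment from $\theta$ to $\theta'$, the number $u=(y-\mu_j)/\gamma$ changes by $O(\delta L(1+|u|))$. We treat the first two quantities in three cases.

If $u\le1$, then $a(s)$ is bounded below. Both quantities are $O(\delta L)$, because $S_j$ and $a$ are Lipschitz and $D_j$ is bounded.

If $1<u\le4L$, then $S_j/s=1+O(\delta L^2)$ along the segment, which handles the first quantity. The second derivatives of $S_j$ are $O(sL^2)$, so the second quantity is $O(s\delta^2L^4)$. This suffices because $a(s)\ge\min(A,1)\,s\,\eta^{\beta/(1+\beta)}$.

If $u>4L$, then $S_j\le\eta^2$ along the segment. Both quantities are $O(\eta^2L)$, while $a(s)\ge\eta$.

For the third quantity, apply the bound on the second to the pairs $(\theta,\theta')$, $(\theta,\theta'+v)$ and $(\theta',\theta'+v)$. $\square$

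For a given $\tilde\theta$, write $V(\lambda)=\operatorname{Var}_P(g_\lambda)$ and
$$\|\lambda\|=z\sqrt{V(\lambda)/m}+b(\lambda),\qquad\tilde\omega=\min_{\lambda\in\Lambda}\|\lambda\| .$$

**Lemma 5.2.** Suppose Conditions A and B hold.

(a) There is a feasible pair, with $h$ a function of $Y$, such that $\sup|h|\to0$, $\|v\|_\infty=O(\delta L)$ and $v_0/\omega\to1$.

(b) If $\tilde\theta$ is deterministic and $\|\tilde\theta-\theta\|_\infty=O(\delta L)$, then $\tilde\omega/\omega\to1$.

*Proof.* Take $\tilde\theta$ as in (b). Condition B and Lemma 5.1 give, with $\tilde s=S_j(y;\tilde\theta)$,
$$\big|P(Y_j>y)-\tilde s-D_j(\tilde s;\tilde\gamma)^\top(\theta-\tilde\theta)\big|\le\{1+O(\eta^c)\}\,a(\tilde s).\tag{5.3}$$

*Duality.* The vectors $D_j(s;\tilde\gamma)$ at grid levels span $\mathbb R^{k+1}$, so $\Lambda$ is a nonempty affine set. Let $\lambda^*$ minimize the norm $\|\cdot\|$ on it. There is a Lagrange multiplier $v$ such that $(D_j(s;\tilde\gamma)^\top v)_{j,s}$ is a subgradient of the norm at $\lambda^*$. Pairing it with $\lambda^*$ gives $v_0=\tilde\omega$.

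The subgradient is a sum of two linear functionals, dominated by $z\sqrt{V/m}$ and by $b$ respectively. By the Riesz theorem, the first is $\lambda\mapsto\mathbb E[h_0g_\lambda]$ for a centred function $h_0$ of $Y$ with $m\mathbb Eh_0^2\le z^2$. Hence, at all grid levels,
$$\big|\mathbb E[h_01\{Y_j>\tilde\mu_j+\tilde\gamma\log(1/s)\}]-D_j(s;\tilde\gamma)^\top v\big|\le a(s).\tag{5.4}$$

*Size of $v$.* Use (5.4) at $s=\lceil m^2p\rceil/m^2$ and at twice this level. By (5.3), the events have probability $O(p)$. The expectations are therefore $O(\sqrt{p/m})=O(p\delta)$, and $a(s)=O(p\delta)$ as well. Thus $v_j+v_0\log(1/s)=O(\delta)$ at both levels, which gives $v_0=O(\delta)$ and $\|v\|_\infty=O(\delta L)$.

*Truncation.* Put $\vartheta=(m\eta)^{-1/2}\to0$, and let $h_1$ be $h_01\{|h_0|\le\vartheta\}$ minus its mean. Then $\sup|h_1|\le2\vartheta$, $m\mathbb Eh_1^2\le z^2$, and
$$\mathbb E|h_1-h_0|\le\frac{2z^2}{m\vartheta}=2z^2\vartheta\eta=o(\eta).$$
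So (5.4) holds for $h_1$ with $(1+o(1))a(s)$ on the right.

*From the grid to all thresholds.* Given $y$, take a grid level $s_*$ within $m^{-2}$ of $\tilde s=S_j(y;\tilde\theta)$, and let $y_*$ be its threshold. Between these two levels, $a$ and $D_j$ change by $O(m^{-2}\log m)=o(\eta)$. Applying (5.3) twice shows that $|P(Y_j>y)-P(Y_j>y_*)|=O(a(\tilde s))$. Since $\sup|h_1|\to0$, replacing $y_*$ by $y$ changes the expectation in (5.4) by $o(a(\tilde s))$.

By Lemma 5.1, $(h_1,v)$ now satisfies (5.1) up to a factor $1+o(1)$. Dividing by that factor gives a feasible pair whose coordinate $v_0$ is $(1-o(1))\tilde\omega$.

*Conclusion.* By (5.2), $\tilde\omega\le(1+o(1))\omega$. For $\tilde\theta=\theta$ we also have $\tilde\omega\ge\omega$, which proves (a). By Lemma 5.1, the pair in (a) satisfies (5.4) up to a factor $1+o(1)$ for any $\tilde\theta$ as in (b). The calculation (5.2) then gives $\tilde\omega\ge(1-o(1))\omega$. $\square$

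The last lemma shows that adding a mass $\xi$ can raise the index by order $\xi^{\beta/(1+\beta)}$. Let $H_0$ be the standard exponential law.

**Lemma 5.3.** There is a $c>0$ such that the following holds for all small $\xi>0$, with $q=\xi^{1/(1+\beta)}$ and $\tau=cq^\beta$. There is a law $H_1$ with
$$1-\xi\le\frac{dH_1}{dH_0}(u)\le e^{\tau u},\qquad\chi^2(H_1,H_0)\le Cq^{1+2\beta}.$$
Moreover, if $(Y_j-\mu_j)/\gamma$ has law $H_1$, then $X_j$ has extreme value index $\gamma/(1-\tau)$ and satisfies (2.1) with $\eta=0$, this index and some scale.

*Proof.* Put $u_0=\log(1/q)$ and $x=q\tau/(1-\tau)$. Let the density ratio be $1-x/(1-q)$ on $[0,u_0]$ and $e^{\tau(u-u_0)}$ beyond $u_0$. This defines a probability law. If $c\le1/4$, then $x/(1-q)\le\xi$. The $\chi^2$ divergence is at most $\xi^2+Cq\tau^2$.

For $u\ge u_0$, the survival function equals
$$S'(u)=\min\{1,\ qe^{-(1-\tau)(u-u_0)}/(1-\tau)\}.$$
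For $0\le u\le u_0$, put $s=e^{-u}$. The survival function lies in $[s,s+x]$, so its distance from $S'(u)$ is at most
$$4\tau s\{1+\log(s/q)\}\le4c(1+2/\beta)\,s\,q^\beta(s/q)^{\beta/2}.$$
Since $S'(u)\ge s(q/s)^\tau$, we have $S'(u)^{1+\beta}\ge s\,q^\beta(s/q)^{\beta/2}$ once $\tau(1+\beta)\le\beta/2$. So (2.1) holds here if $4c(1+2/\beta)\le A$. For $u<0$, it follows from the case $u=0$, because $S'(0)\le S'(u)\le1$. $\square$

### 5.2 Proofs for Section 2

*Proof of Theorem 2.1.* We may assume $\varepsilon<1-\kappa$. Take $(h,v)$ from Lemma 5.2(a), and put
$$t=1-\kappa-\varepsilon/2,\qquad dQ=(1+th)\,dP,\qquad\theta'=\theta+tv .$$
Write $s=S_j(y;\theta)$ and $s'=S_j(y;\theta')$. If $s\le s_0$, then Condition C($\kappa$), (5.1) and Lemma 5.1 give
$$|Q(Y_j>y)-s'|\le(\kappa+t+o(1))\,a(s').$$
If $s>s_0$, the left side of (5.1) is $O(m^{-1/2}+\delta L)=o(a(s))$, and the same bound holds with $\kappa_0$ in place of $\kappa+t$. Both constants are below one.

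Choose $y_0$ with $Q(\max_jY_j>y_0)\le m^{-2}$. Replace each $Y_j>y_0$ by $y_0+\gamma'E_j$, where the $E_j$ are independent standard exponentials. The resulting law $Q'$ has margins in $D(G_{\gamma'})$ and is within $m^{-2}=o(\eta)$ of $Q$ in total variation. So $(Q',\theta')\in\mathcal P_\eta$ for large $m$. Honesty then gives $Q(\hat U\ge\gamma')\ge\Phi(z)-o(1)$.

Pass to a subsequence on which $mt^2\mathbb Eh^2\to\sigma_0^2\le t^2z^2$. Since $\sup|h|\to0$, a Taylor expansion and Lindeberg's theorem show that the log-likelihood ratio of the $m$ periods converges under $P$ to $N(-\sigma_0^2/2,\sigma_0^2)$. The Neyman–Pearson lemma gives
$$\liminf P(\hat U\ge\gamma')\ge\Phi(z-\sigma_0)\ge\Phi((1-t)z)>1/2 .$$
Finally, $\gamma'-\gamma=(t+o(1))\omega$. $\square$

*Proof of Theorem 2.2.* We follow the four steps of the construction.

*Step 1.* For $s\in\{p,p/e\}$, consider the thresholds at which $S_j(\cdot;\theta)=s(1\pm C_1\delta)$. By (2.1), the survival function at these thresholds is within $a(2p)=O(p\delta)$ of $S_j$. By Bernstein's inequality, the empirical and true survival functions differ by at most $p\delta$ at all these thresholds, except with probability $8k\exp(-cTp\delta^2)$. This tends to zero because $\zeta\nu\to\infty$.

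For a large constant $C_1$, the quantile $\hat y_j(s)$ then lies between its two thresholds. So $\|\tilde\theta-\theta\|_\infty=O(\delta L)$ with probability tending to one. We condition on such a pilot from now on.

*Step 2.* Let $\lambda^*$ attain $\tilde\omega$. By (2.2), $b(\lambda^*)\ge\gamma_-\eta$, and $b(\lambda^*)\le\tilde\omega\to0$ by Lemma 5.2. So one of the radii satisfies $b(\lambda^*)\le R\le(1+\zeta)b(\lambda^*)$. For this $R$, the map $w\mapsto\lambda(w)$ sends $W_R$ onto $\{\lambda\in\Lambda:b(\lambda)\le R\}$. Let $w^*$ minimize $V(\lambda(w))$ over $W_R$, with minimum $V_R\le V(\lambda^*)$.

We use the following regret bound (Shalev-Shwartz, 2012, Theorem 2.11). Let $W$ be a closed convex set of probability vectors of length $M$. Let $w_t$ minimize the negative entropy plus $\varrho\sum_{i<t}f_i^\top w$ over $W$. Then, for any vectors $f_t$ and any $w\in W$,
$$\sum_{t=1}^Tf_t^\top(w_t-w)\le\frac{\log M}{\varrho}+\varrho\sum_{t=1}^T\|f_t\|_\infty^2 .$$
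Take $f_t=2(w_t^\top x_t)x_t$ and $\varrho=\zeta\eta^2/(4R^2)$. Since $\|x_t\|_\infty\le R/\eta$, convexity of the square gives
$$(1-\zeta)\sum_t(w_t^\top x_t)^2\le\sum_t(w^{*\top}x_t)^2+\frac{4R^2\log(2km^2)}{\zeta\eta^2}.$$
Now $x_t$ is independent of $w_t$, and $\mathbb E(w^\top x_t)^2=V(\lambda(w))$. Taking expectations and using the convexity of $V$, we obtain
$$(1-\zeta)\,\frac{\mathbb EV(\lambda_R)}m\le\frac{V_R}m+O\Big(\frac{R^2}{\zeta^2\nu^2}\Big).$$
So the nonnegative variable $\{V(\lambda_R)-V_R\}/m$ has mean $o(V_R/m+R^2)$. By Markov's inequality,
$$\|\lambda_R\|\le(1+o_P(1))\,\tilde\omega .\tag{5.5}$$

*Step 3.* There are $O(L^2)$ candidates, hence at most $m$ for large $m$. They are independent of the third block. The summands of $\hat V(\lambda)$ lie in $[0,b(\lambda)^2/\eta^2]$ and have mean $V(\lambda)$. By Bernstein's inequality and a union bound, with probability tending to one all candidates satisfy
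$$\frac{|\hat V(\lambda)^{1/2}-V(\lambda)^{1/2}|}{\sqrt{m_1}}\le C\,\frac{b(\lambda)}\eta\sqrt{\frac{\log m}{Tm}}\le\frac{C\,b(\lambda)}{\sqrt\zeta\,\nu}=o(\zeta)\,b(\lambda).\tag{5.6}$$
The selection criterion is thus $(1+o(1))\|\lambda\|$, uniformly over the candidates. All candidates belong to $\Lambda$. Hence (5.5) and Lemma 5.2(b) show that $\hat\omega/\omega$ and $\|\hat\lambda\|/\omega$ tend to one in probability. This proves (ii).

*Step 4.* Condition on all three blocks, with (5.6) holding. Put $b=b(\hat\lambda)$ and $\sigma^2=V(\hat\lambda)/m_1$. Write $\hat\gamma-\gamma=B+Z$, where $B$ is the conditional mean. By (2.2) and (5.3),
$$|B|\le\{1+O(\eta^c)\}\,b=\{1+o(\zeta)\}\,b .$$
The variable $Z$ is an average of $m_1$ i.i.d. centred terms bounded by $b/\eta$. Recall that $\vartheta=(m\eta)^{-1/2}$. If $\sigma\ge\vartheta b$, the Berry–Esseen error for $Z/\sigma$ is $O(b/(\eta m_1\sigma))=O(\vartheta)$. Otherwise, Chebyshev's inequality gives $P(|Z|>\zeta b/4)\le16\vartheta^2/\zeta^2\to0$. In both cases, for $x\ge0$ and either sign,
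$$P(\pm Z\le x\sigma+\zeta b/4)\ge\Phi(x)-o(1).\tag{5.7}$$
By (5.6), $\hat\omega\ge z\sigma+\{1+\zeta-o(\zeta)\}b$. Taking $x=z$ in (5.7) proves (i).

For (iii), let $b_1$ be the part of $b$ that comes from levels $s>s_0/2$. The pair in Lemma 5.2(a) satisfies (5.4) up to a factor $1+o(1)$, and at these levels the left side of (5.4) is $o(a(s))$. The calculation (5.2) therefore gives $v_0\le(1+o(1))\|\hat\lambda\|-b_1$. Hence $b_1=o_P(\omega)$.

At the other thresholds, $S_j(\cdot;\theta)\le s_0$. So Condition C($\kappa$) and Lemma 5.1 give $|B|\le\kappa b+o_P(\omega)$. Both $b$ and $z\sigma$ are at most $(1+o_P(1))\omega$. Now use (ii) and (5.7) with $x=\varepsilon z/2$. $\square$

*Proof of Theorem 2.3.* We describe the laws of $Y/\gamma$. Apply Lemma 5.3 with $\xi=c_1\sqrt{\log k}/m$, where the constant $c_1$ is chosen below. Put $\pi_0=(\log k)/(40m)$.

*Two regimes.* The measure $H_1-(1-\xi)H_0$ is nonnegative and has mass $\xi$. Its mass $x$ beyond $3\log m$ is at most $m^{-2}$ for large $m$. Let $G$ and $G'$ be its normalized restrictions to $[0,3\log m]$ and to the complement. Then
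$$H_1=(1-x)H_1^*+xG',\qquad H_1^*=(1-\xi')H_0+\xi'G,\qquad\xi'=\frac{\xi-x}{1-x}\le\xi .$$
Since $\tau=m^{-\beta/(1+\beta)+o(1)}$, the bound on the density ratio gives
$$\pi_0\sup\frac{dG}{dH_0}\le\pi_0\,\frac{m^{3\tau}-1+\xi}{\xi-x}=O\big(\tau\log m\sqrt{\log k}+\pi_0\big)\to0 .$$
Put $H_0^*=H_0$, $J=(H_0+G)/2$ and $N=(H_0-\pi_0J)/(1-\pi_0)$. For large $m$, $N$ is a probability law, and
$$H_i^*=(1-\pi_i)N+\pi_iJ\quad(i=0,1),\qquad\pi_1=\pi_0+2\xi'(1-\pi_0)\le2\pi_0 .$$
Moreover, $\pi_iJ\le N$ and $H_i^*\le2J$. Consequently,
$$\int\Big(\frac{dH_i^*}{dN}\Big)^2dN\le1+\pi_i,\qquad\int\Big(\frac{dH_i^*}{dJ}\Big)^2dJ\le2 .\tag{5.8}$$

For $I\subset\{1,\dots,k\}$, define a law $P_{i,I}$ as follows. A shock occurs with probability $\pi_i$. The coordinates outside $I$ are i.i.d. from $J$ if it occurs, and i.i.d. from $N$ otherwise. The coordinates in $I$ are i.i.d. from $H_i^*$, independently of the rest. All margins equal $H_i^*$.

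*Hiding the independent machines.* Form $m$ disjoint groups of $k_1=\lfloor k/m\rfloor$ machines. Let $I$ contain one uniformly chosen member of each group, and let $\bar P_i$ be the resulting mixture of the laws $P_{i,I}^{\otimes m}$.

With probability tending to one, there are at most $3m\pi_0$ shocks. Condition on such a sequence of shocks. The likelihood ratio of $\bar P_i$ to $P_{i,\emptyset}^{\otimes m}$ is a product over the groups, and each factor averages $k_1$ independent variables with mean one. By (5.8), these have second moments at most $2^{3m\pi_0}e^{2m\pi_0}\le k^{1/8}$. The conditional $\chi^2$ divergence is therefore at most $(1+k^{1/8}/k_1)^m-1$, which tends to zero as $k\ge m^3$. So the total variation distance between $\bar P_i$ and $P_{i,\emptyset}^{\otimes m}$ tends to zero.

The laws $P_{0,\emptyset}^{\otimes m}$ and $P_{1,\emptyset}^{\otimes m}$ differ only in the shock probability. Their $\chi^2$ divergence is at most $\exp(4m\xi^2/\pi_0)-1=\exp(160c_1^2)-1$. For small $c_1$, the total variation distance between $\bar P_0$ and $\bar P_1$ thus has limit superior below $1/2-\alpha$.

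*Conclusion.* The law $(1-x)P_{1,I}+xG'^{\otimes k}$ has margins $H_1$, so it gives a member of $\mathcal P_0$ with index $\gamma'=\gamma/(1-\tau)$. Since $mx\to0$, honesty implies $\bar P_1(\hat U\ge\gamma')\ge1-\alpha-o(1)$. Hence $\liminf\bar P_0(\hat U\ge\gamma')>1/2$, and the same holds for some sequence $P_{0,I}$.

We have $\gamma'-\gamma\ge c\,\xi^{\beta/(1+\beta)}$. The law $P_{0,I}$ has Pareto margins and contains $m$ independent machines. Theorem 3.1 with $K=m$ gives the bound on $\omega$. $\square$

### 5.3 Proofs for Section 3

*Proof of Theorem 3.1.* For $q\in(0,1)$, put $v_0=cq^\beta$ and $v_j=-v_0\log(1/q)$. Then
$$D_j(s;\gamma)^\top v=(v_0/\gamma)\,s\log(q/s).\tag{5.9}$$
For small $c$, the absolute value of (5.9) is at most $As^{1+\beta}$ when $s\ge q$, and at most $q^{1+\beta}$ when $s<q$. If $\eta>0$, take $q=\eta^{1/(1+\beta)}$. The pair $(0,v)$ is feasible, and (5.2) gives the lower bound.

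For the upper bound, let $q=\max\{(mK)^{-1/(1+2\beta)},\eta^{1/(1+\beta)}\}$, so that $q/e>\eta$ for large $m$. The coefficients $\lambda_{j,q/e}=e\gamma w_j/q$ and $\lambda_{j,q}=-\gamma w_j/q$ form a design. Its value in (2.3) is $O((mKq)^{-1/2}+q^\beta+\eta/q)=O(q^\beta)$. $\square$

For the example in Section 4.1, use the same $v$ with $q=m^{-1/(1+2\beta)}$. Put $U=e^{-E_0}$ and
$$h=(2v_0/\gamma)\{\log(q/U)-1\}1\{U<q\}.$$
The expectation in (5.1) equals (5.9) for $s\le q$ and vanishes for $s>q$. Also $\mathbb Eh=0$ and $m\mathbb Eh^2=4c^2/\gamma^2$. So $(h,v)$ is feasible for small $c$, and $\omega\ge cq^\beta$.

*Proof of Theorem 3.2.* (i) Standardize the margins of $Y$ to $H_0$. Apply Lemma 5.3 with $\xi=c_1/m$, where $0<c_1<1/2-\alpha$, and write $H_1=(1-\xi)H_0+\xi G$. The law $Q=(1-\xi)P+\xi G^{\otimes k}$ has margins $H_1$. It gives a member of $\mathcal P_0$ with index at least $\gamma+cm^{-\beta/(1+\beta)}$. The total variation distance between $P^{\otimes m}$ and $Q^{\otimes m}$ is at most $c_1$, so honesty at $Q$ proves the first claim.

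For independent machines, we may instead take $Q=H_1^{\otimes k}$, with $q^{1+2\beta}=c_1/(mk)$ in Lemma 5.3. Its index exceeds $\gamma$ by at least $c(mk)^{-\beta/(1+2\beta)}$. The $\chi^2$ divergence of the samples is at most $e^{Cc_1}-1$, which is small for small $c_1$. For each $m$, use the alternative with the larger index.

(ii) Put $q=\max\{(mk)^{-1/(1+2\beta)},m^{-1/(1+\beta)}\}$. Divide the periods into $d=\lfloor m/\ell\rfloor$ blocks of length $\ell=\lceil1/q\rceil$. For block $i$, machine $j$ sends the indicator $B_{ij}$ that its largest observation exceeds twice its second largest.

Let $M$ be the maximum of $\ell-1$ observations from the margin $F_j$. Then $\mathbb EB_{ij}=\ell\,\mathbb E\{1-F_j(2M)\}$. Represent $M$ as $F_j^{\leftarrow}(1-U)$, where $U$ is the minimum of $\ell-1$ independent uniform variables, and put $s=S_j(\log M;\theta)$.

Inequality (2.1) also holds for left limits, so $|U-s|\le As^{1+\beta}$. Choose $s_1\in(0,1)$ with $As_1^\beta\le1/2$. By monotonicity, $U\ge\min(s,s_1)/2$, so $s\le CU$. If $s<1$, then $S_j(\log2M;\theta)=2^{-1/\gamma}s$. If $s=1$, these two numbers differ by at most $s^{1+\beta}$. Therefore
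$$|1-F_j(2M)-2^{-1/\gamma}U|\le CU^{1+\beta}.$$
Since $\mathbb EU=1/\ell$ and $\mathbb EU^{1+\beta}=O(\ell^{-1-\beta})$, we get $|\mathbb EB_{ij}-2^{-1/\gamma}|\le C_0\ell^{-\beta}$, where $C_0$ depends only on $A$ and $\beta$.

Under any dependence, the averages $\bar B_i=k^{-1}\sum_jB_{ij}$ are i.i.d. in $[0,1]$. Let $\hat\sigma^2$ be their unbiased sample variance. By Theorem 4 of Maurer and Pontil (2009), each one-sided deviation of their mean from its expectation is, with probability at least $1-\alpha$, at most
$$\sqrt{\frac{2\hat\sigma^2\log(2/\alpha)}d}+\frac{7\log(2/\alpha)}{3(d-1)} .$$
Adding $C_0\ell^{-\beta}$ gives honest bounds for $2^{-1/\gamma}$. Project them onto $[2^{-1/\gamma_-},2^{-1/\gamma_+}]$ and apply the inverse of $\gamma\mapsto2^{-1/\gamma}$, which is increasing and Lipschitz there. Under independence, $\mathbb E\hat\sigma^2\le1/(4k)$. The length is then $O_P((kd)^{-1/2}+d^{-1}+\ell^{-\beta})=O_P(r_m)$. $\square$

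*Proof of Corollary 3.1.* At independent Pareto margins, Theorem 3.2(i) and honesty of the lower bound show that the length is at least $cr_m$ with probability at least $1/2-\alpha-o(1)$. Part (ii) attains this order. Finally, $r_m=O(n^{-\beta/(1+2\beta)})$ if and only if $k=O(m^{\beta/(1+\beta)})$. $\square$
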